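# Quantifying the gap between quasisolutions and Tikhonov minimizers of nonlinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear inverse problems, Ivanov regularization (the method of quasisolutions) and Tikhonov regularization can produce different approximations. We determine how much their convergence rates can differ. Suppose that the forward operator is Lipschitz and completely continuous, or has a Lipschitz derivative, and that the quasisolutions for the exact radius converge at the rate $\delta^\kappa$, $0<\kappa\le\frac12$. Then Tikhonov regularization with the $p$-th power of the residual attains the rate $\delta^\gamma$ with $\gamma=p\kappa/(p+1-2\kappa)$. This exponent is sharp, even for injective quadratic operators and the best possible regularization parameter. For $p=2$ the lower bound extends to all local minimizers, and to all limits of the trust region iteration of Kaltenbacher, Rendl and Resmerita, whatever the radius. The loss disappears if $p$ grows like $\log(1/\delta)$.

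## 1 Introduction

Let $x^\dagger\neq0$ solve the operator equation
$$F(x)=y,\tag{1}$$
where $F$ maps a real Hilbert space $X$ into a real Banach space $Y$, and let data $y^\delta$ be given with
$$\|y-y^\delta\|\le\delta .\tag{2}$$
Throughout, $F$ is weakly sequentially continuous and Lipschitz on bounded sets, so the minimizers in (3) and (5) below exist. The quasisolutions of (1) are
$$x_\rho^\delta\in\operatorname{argmin}\{\|F(x)-y^\delta\| : \|x\|^2\le\rho\}.\tag{3}$$
The radius is either the exact one, $\rho^\dagger=\|x^\dagger\|^2$, or is determined by the discrepancy principle
$$\delta<\|F(x_\rho^\delta)-y^\delta\|\le\tau\delta\tag{4}$$
with fixed $\tau>1$, cf. [5, 6, 9]. Tikhonov regularization with exponent $p\ge1$ uses instead
$$x_\alpha^\delta\in\operatorname{argmin}T_\alpha,\qquad T_\alpha(x)=\|F(x)-y^\delta\|^p+\alpha\|x\|^2 .\tag{5}$$

Kaltenbacher, Rendl and Resmerita [6] compute quasisolutions by the iteration
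$$x^{k+1}\in\operatorname{argmin}\Big\{r'(x^k)(x-x^k)+\tfrac12r''(x^k)(x-x^k)^2 : \|x\|^2\le\rho\Big\},\tag{6}$$
where $r(x)=\frac12\|F(x)-y^\delta\|^2$ in the least squares case. They point out that nonconvex problems are of particular interest because (3) and (5) need not be equivalent there. Their convergence proof, however, assumes that $r''(x_\rho^\delta)+\lambda I$ is positive definite, $\lambda$ being the Lagrange multiplier. This makes $x_\rho^\delta$ a local minimizer of a Tikhonov functional. We therefore ask: *can quasisolutions be of a better order of accuracy than everything that (5) or (6) delivers, and if so, by how much?*

Lorenz and Worliczek [8] and Kaltenbacher and Klassen [5] give examples of quasisolutions that are not Tikhonov minimizers, but do not separate the convergence rates. The usual rate theory cannot do so. A variational source condition in a neighborhood of $x^\dagger$ gives the same rate for both methods, independently of $p$ [3, 4, 6]. So does a stability estimate on a ball that contains $x^\dagger$ in its interior, cf. [1]; see also [12] on order optimality of (5).

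The answer is given by the exponent
$$\gamma=\gamma(p,\kappa)=\frac{p\kappa}{p+1-2\kappa}.\tag{7}$$
In Section 2 we show that the rate $\delta^\kappa$ of $x^\delta_{\rho^\dagger}$ implies the rate $\delta^\gamma$ of $x_\alpha^\delta$, without any source condition. In Section 3 we show that nothing better follows. For instance, the rate $\delta^{1/4}$ of the quasisolutions guarantees exactly $\delta^{1/5}$ for $p=2$ and for the fixed points of (6), and exactly $\delta^{1/6}$ for $p=1$. To our knowledge both bounds are new. Section 4 describes when no loss occurs.

## 2 Convergence rates for $x_\alpha^\delta$

We write
$$R(x)=\|F(x)-y\|,\qquad D(x)=\|x^\dagger\|^2-\|x\|^2,\qquad D^\pm=\max\{0,\pm D\}.$$
Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and concave, with $\varphi(0)=0$. Then $\varphi(t)/t$ is nonincreasing, so $\varphi(ct)\le c\,\varphi(t)$ for $c\ge1$. Constants $C$ do not depend on $\delta$, $y^\delta$ or the choice of minimizers.

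Our only assumption on $x^\dagger$ is
$$\|x-x^\dagger\|^2\le\varphi(R(x))\qquad\text{whenever }\|x\|\le\|x^\dagger\| .\tag{8}$$
It appears in [5, Remark 3] as a sufficient condition for rates of quasisolutions. It is also necessary.

**Lemma 2.1.** *The estimate $\|x^\delta_{\rho^\dagger}-x^\dagger\|^2=O(\varphi(\delta))$ holds, uniformly over data and minimizers, if and only if (8) holds with a multiple of $\varphi$. In this case a radius satisfying (4) exists for small $\delta$, and every such radius gives the same rate.*

*Proof.* For $\rho\ge\rho^\dagger$ the minimal residual in (3) is at most $\delta$, so (4) forces $\rho<\rho^\dagger$. For both choices of the radius we thus have $\|x_\rho^\delta\|\le\|x^\dagger\|$ and $R(x_\rho^\delta)\le(\tau+1)\delta$, and (8) gives the rate.

Conversely, every $x$ with $\|x\|\le\|x^\dagger\|$ solves (3) for $\rho=\rho^\dagger$ and $y^\delta=F(x)$. This gives (8), up to a factor, for small $R(x)$. For the remaining $x$ use $\|x-x^\dagger\|\le2\|x^\dagger\|$.

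Radial scaling shows that the minimal residual is continuous in $\rho$. It exceeds $\tau\delta$ at $\rho=0$ for small $\delta$, because $F(0)\ne y$ by (8). Hence it attains the value $\tau\delta$. ∎

A Tikhonov minimizer may lie outside the ball in (8). The next lemma charges its excess norm to the residual.

**Lemma 2.2.** *If (8) holds and $\|x\|\le2\|x^\dagger\|$, then $\|x-x^\dagger\|^2\le C\varphi\big(R(x)+D^-(x)\big)$.*

*Proof.* The projection $\tilde x$ of $x$ onto the ball in (8) satisfies $\|x-\tilde x\|\le D^-(x)/(2\|x^\dagger\|)$. Hence $R(\tilde x)\le R(x)+CD^-(x)$. Apply (8) to $\tilde x$ and use $t^2\le C\varphi(t)$ on bounded intervals. ∎

We call $F$ *completely continuous* if it maps weakly convergent sequences to norm convergent ones.

**Lemma 2.3.** *If (8) holds, $F$ is completely continuous and $\dim X=\infty$, then $D(x)\le\varphi(R(x))$ for all $x\in X$.*

*Proof.* Let $D(x)>0$. Take an orthonormal sequence $(e_k)$ orthogonal to $x$ and $x^\dagger$, and put $x_k=x+\sqrt{D(x)}\,e_k$. Then $\|x_k\|=\|x^\dagger\|$ and $x_k\rightharpoonup x$. Therefore $D(x)\le\|x_k-x^\dagger\|^2\le\varphi(R(x_k))\to\varphi(R(x))$. ∎

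Multiplying $\varphi$ by a constant, we may assume $\varphi(1)\ge4^{p+1}$. The function $s\mapsto s^{p+1}/\varphi(s)$ increases strictly from $0$ to $\infty$, so we can define $s=s(\delta)$ by
$$s^{p+1}=\delta^p\varphi(s).\tag{9}$$

**Proposition 2.4.** *Let (8) hold and $p\ge1$. Then*
$$\|x_\alpha^\delta-x^\dagger\|^2=O\big(\varphi(s(\delta))\big)\qquad\text{as }\delta\to0$$
*in each of the following cases.*

*(i) $F$ is completely continuous, $\dim X=\infty$, and $\alpha$ is the first of the numbers $1,\frac12,\frac14,\dots$ for which*
$$\alpha\,\|F(x_\alpha^\delta)-y^\delta\|\le\delta^p .\tag{10}$$

*(ii) $F$ has a Fréchet derivative that is Lipschitz on bounded sets, and $\alpha=4^{-p}/\Lambda$, where*
$$\Lambda=\sup_{z\in X}\frac{D(z)}{\max\{s,R(z)\}^p}\in(0,\infty).$$

*Proof.* Let $\delta$ be so small that $s\le1$. Then
$$(\delta/s)^p=s/\varphi(s)\le4^{-p-1},\tag{11}$$
and in particular $\delta\le s/4$. For any $\alpha>0$ write $x=x_\alpha^\delta$ and $\omega=\|F(x)-y^\delta\|$. Comparison with $x^\dagger$ gives $\omega^p\le\delta^p+\alpha D(x)$. If $\alpha\Lambda\le4^{-p}$, it follows that $\omega\le\delta+\frac14\max\{s,\omega+\delta\}$. Thus
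$$D^-(x)\le\delta^p/\alpha\ \text{ for all }\alpha,\qquad \omega\le s\ \text{ if }\alpha\le4^{-p}/\Lambda .\tag{12}$$

(i) Since $\varphi(t)/t^p$ is nonincreasing, Lemma 2.3 gives $\Lambda\le\varphi(s)/s^p=s/\delta^p$. By (12), every $\alpha\le4^{-p}\delta^p/s$ passes the test (10). This threshold is at most $1$, so the selected $\alpha$ is at least half of it. By (10) and (12), both $\omega$ and $D^-(x)$ are at most $\delta^p/\alpha\le2\cdot4^ps$. Lemma 2.2 gives the claim.

(ii) Choose $z$ with $D(z)\ge\frac12\Lambda t^p$, where $t=\max\{s,R(z)\}$, and set
$$g=z-x^\dagger,\qquad h=x-x^\dagger,\qquad\theta=4^{p+1}(\delta/t)^p,\qquad\chi=\|h\|/\sqrt{\varphi(s)} .$$
We have to bound $\chi$. By (8), (11) and (12),
$$\|g\|^2\le\varphi(t),\qquad\theta\le1,\qquad R(x)\le2s,\qquad D^-(x)\le\tfrac12\theta D(z).$$
In particular $\|x\|\le2\|x^\dagger\|$. From $t\ge s$, (9) and (11) we get $\theta t\le s$ and $\theta\varphi(t)\le4^{p+1}s$. Consequently
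$$\theta t\le s,\qquad\theta\|g\|^2\le Cs,\qquad\theta\|g\|\|h\|\le\frac{\theta\varphi(t)}{\sqrt{\varphi(s)}}\|h\|\le Cs\chi .\tag{13}$$

If $D(z)\le4\|g\|\|h\|$, then $D^-(x)\le Cs\chi$, and Lemma 2.2 yields $\chi^2\le C(1+\chi)$.

Otherwise we return to the ball along $g$. The point $\tilde x=x+\theta g$ satisfies
$$\|\tilde x\|^2-\|x^\dagger\|^2=-D(x)-\theta D(z)-\theta(1-\theta)\|g\|^2+2\theta\langle h,g\rangle\le0 .$$
Let $L$ be a Lipschitz constant of $F'$ on the ball of radius $2\|x^\dagger\|$. Then $\|F'(x^\dagger)g\|\le t+\frac L2\|g\|^2$, and (13) gives
$$\|F(\tilde x)-F(x)\|\le\theta\big(\|F'(x^\dagger)g\|+L(\|h\|+\|g\|)\|g\|\big)\le Cs(1+\chi).$$
By (8), $\|h\|^2\le2\varphi(Cs(1+\chi))+2\theta^2\|g\|^2\le C(1+\chi)\varphi(s)$. In both cases $\chi^2\le C(1+\chi)$, so $\chi\le C$. ∎

**Corollary 2.5.** *Let $F$ be as in (i) or (ii) and $0<\kappa\le\frac12$. If $\|x^\delta_{\rho^\dagger}-x^\dagger\|=O(\delta^\kappa)$ uniformly over data and minimizers, then the corresponding choice of $\alpha$ gives $\|x_\alpha^\delta-x^\dagger\|=O(\delta^{\gamma})$, with $\gamma$ as in (7).*

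*Proof.* By Lemma 2.1, (8) holds with $\varphi(t)=Ct^{2\kappa}$. Then (9) reads $s^{p+1-2\kappa}=C\delta^p$. ∎

*Remark 1.* Nothing is lost at $\kappa=\frac12$. Logarithmic rates are preserved as well, since $s(\delta)=O(\delta^{p/(p+1)})$. Rule (10) is a modified discrepancy principle of the type studied for linear problems by Schock [10], and it requires no knowledge of $\varphi$ or $x^\dagger$. The parameter in (ii) depends on $x^\dagger$, so this case only shows that a good parameter exists.

## 3 Lower bounds for $x_\alpha^\delta$ and for limits of the iteration

### 3.1 Fixed points of the trust region iteration

Let $r$ be twice continuously differentiable and $\rho>0$. We call $x$ a *fixed point* of (6) if it solves the subproblem with $x^k=x$. Passing to the limit in the minimality of $x^{k+1}$ shows that the limit of any convergent sequence of iterates is a fixed point.

**Lemma 3.1.** *A fixed point $x$ of (6) satisfies, for some $\lambda\ge0$,*
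$$\nabla r(x)+\lambda x=0,\qquad r''(x)+\lambda I\ \text{ is positive semidefinite}.\tag{14}$$
*Conversely, every $x\ne0$ satisfying (14) with some $\lambda\geq 0$ is a fixed point for $\rho=\|x\|^2$.*

*Proof.* In finite dimensions, a feasible $x$ minimizes a quadratic function $q$ over $\{\|x\|^2\le\rho\}$ if and only if there is $\lambda\ge0$ such that $\nabla q(x)+\lambda x=0$, $\lambda(\|x\|^2-\rho)=0$, and $q''+\lambda I$ is positive semidefinite [11]. Apply this on $\operatorname{span}\{x,w\}$ for each $w\in X$. The multiplier equals $-r'(x)x/\rho$ and hence does not depend on $w$. ∎

For $r=\frac12\|F(\cdot)-y^\delta\|^2$, (14) consists of the second order necessary conditions for $T_\lambda$ with $p=2$. Nonzero Tikhonov minimizers are therefore fixed points, and Corollary 2.5 provides fixed points with error $O(\delta^{2\kappa/(3-2\kappa)})$.

### 3.2 A four-dimensional model

The construction places two competitors at a distance of about $t$ from $x^\dagger$. The first has residual $s$ and lowers $\|x\|^2$ by $t^2$. The second fits the noisy data and raises $\|x\|^2$ by $s$. Neither conflicts with (8) if $t^2\approx\varphi(s)$. The functional $T_\alpha$ prefers the first to $x^\dagger$ if $\alpha t^2\gtrsim s^p$, and the second if $\alpha s\lesssim\delta^p$. These ranges cover all $\alpha$ when $s^{p+1}\lesssim\delta^pt^2$, which matches (9).

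We now make this precise. For $h=(\xi,u,\zeta,v)\in\mathbb R^4$ and parameters $0<\varepsilon\le\frac1{16}$, $\varepsilon\le\beta\le1$, $0<\sigma\le1$, put
$$a=\xi^2+u^2,\qquad b=\zeta^2+v^2,\qquad m_1=2\xi+2a,\qquad m_2=2\zeta+(1-\varepsilon)b,$$
$$Q(h)=\big(m_1,\ m_2,\ \xi\zeta,\ \xi v,\ u\zeta,\ uv,\ \varepsilon\xi,\ \beta u,\ \sigma\zeta,\ 2\sigma v\big)\in\mathbb R^{10}.$$
The squares of the four mixed products sum to $ab$. They prevent the two competitors from being combined. Let $f$ be the ninth unit vector of $\mathbb R^{10}$ and $e=(1,0,1,0)$. Then
$$D_0(h):=|e|^2-|e+h|^2=a-\varepsilon b-m_1-m_2 .\tag{15}$$

**Lemma 3.2.** *For all $h\in\mathbb R^4$,*
$$D_0(h)\le\frac{4|Q(h)|}{\varepsilon},\qquad|h|^2\le\frac{2D_0^-(h)+6|Q(h)|}{\varepsilon}.$$

*Proof.* With $q=|Q(h)|$ we have $|m_1|,|m_2|\le q$, $ab\le q^2$ and $\varepsilon^2a\le q^2$. Moreover $m_1\ge2a-2\sqrt a\ge a-1$. Hence
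$$a\le\min\{q^2/\varepsilon^2,\,1+q\}\le2q/\varepsilon,$$
and (15) gives the first estimate.

If $a\le\varepsilon b/2$, then (15) gives $\varepsilon b/2\le D_0^-(h)+2q$. Otherwise $\varepsilon b^2/2\le ab\le q^2$. In both cases $b\le(2D_0^-(h)+4q)/\varepsilon$. Adding the bound for $a$ gives the second estimate. ∎

**Lemma 3.3.** *Let $\beta=2\varepsilon$, $\sigma=\varepsilon^{3/2}$ and $\lambda\ge0$. Then*
$$\Phi(h)=|Q(h)+16\sigma f|^2+\lambda|e+h|^2$$
*has no stationary point with positive semidefinite Hessian in $\{|h|\le\frac14\}$.*

*Proof.* Suppose that $h$ is such a point. We have $\Phi(h)=G(\xi,a,\zeta,b)$, where
$$G=m_1^2+m_2^2+ab+\varepsilon^2(4a-3\xi^2)+\varepsilon^3(4b-3\zeta^2+32\zeta+256)+\lambda(2+2\xi+a+2\zeta+b).$$
The second derivative of $\Phi$ along every smooth curve through $h$ is nonnegative at $h$.

If $u\ne0$, then $(\xi,a)$ can replace $(\xi,u)$ as local coordinates. Along $t\mapsto(\xi+t,a-t)$, with $\zeta,v$ fixed, $m_1$ is constant and the second derivative is $-6\varepsilon^2$. If $v\ne0$, the curve $t\mapsto(\zeta+t,\,b-2t/(1-\varepsilon))$ likewise gives $-6\varepsilon^3$. Hence $u=v=0$, so that $a=\xi^2$ and $b=\zeta^2$.

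Now $\Phi_{uu}=2G_a\ge0$ and $\Phi_{vv}=2G_b\ge0$. Stationarity means
$$G_\xi+2\xi G_a=0,\qquad G_\zeta+2\zeta G_b=0,\tag{16}$$
where
$$\begin{aligned}G_a&=4m_1+b+4\varepsilon^2+\lambda,&G_\xi&=4m_1-6\varepsilon^2\xi+2\lambda,\\G_b&=2(1-\varepsilon)m_2+a+4\varepsilon^3+\lambda,&G_\zeta&=4m_2+\varepsilon^3(32-6\zeta)+2\lambda .\end{aligned}$$
Eliminating $m_1$ and $m_2$, we obtain
$$\begin{aligned}0&\le(1+2\xi)G_a=G_a-G_\xi=\zeta^2+\varepsilon^2(4+6\xi)-\lambda,\\0&\le(1+(1-\varepsilon)\zeta)G_b=G_b-\tfrac{1-\varepsilon}2G_\zeta=\xi^2+\varepsilon\lambda+4\varepsilon^3-(1-\varepsilon)\varepsilon^3(16-3\zeta).\end{aligned}$$
Since $|\xi|,|\zeta|\le\frac14$ and $\varepsilon\le\frac1{16}$, this implies
$$\lambda\le\zeta^2+\tfrac{11}2\varepsilon^2,\qquad\xi^2+\varepsilon\lambda\ge10\varepsilon^3 .\tag{17}$$

Written out, (16) reads
$$\begin{aligned}\xi\,\big[4(1+\xi)(1+2\xi)+b+\varepsilon^2\big]&=-\lambda(1+\xi),\\\zeta\,\big[2(2+(1-\varepsilon)\zeta)(1+(1-\varepsilon)\zeta)+a+\varepsilon^3\big]&=-\lambda(1+\zeta)-16\varepsilon^3 .\end{aligned}$$
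The first equation gives $|\xi|\le\lambda/2$. The second bracket is at least $21/8$, so $|\zeta|\le(\lambda+\varepsilon^2)/2$ and $\zeta^2\le(\lambda+\varepsilon^2)/8$. The first inequality in (17) now gives $\lambda\le7\varepsilon^2$. But then $\xi^2+\varepsilon\lambda\le\frac{49}4\varepsilon^4+7\varepsilon^3<8\varepsilon^3$, contradicting the second. ∎

### 3.3 Sharpness of the exponent $\gamma$

**Proposition 3.4.** *Let $p\ge1$ and $0<\kappa<\frac12$. Let $\psi$ be a positive function with $\psi(\delta)=o(\delta^\gamma)$ as $\delta\to0$, where $\gamma$ is given by (7). Then there exist separable Hilbert spaces $X,Y$, a completely continuous polynomial $F:X\to Y$ of degree two, a solution $x^\dagger\neq0$, noise levels $\delta_j\to0$ and data $y^{\delta_j}$ satisfying (2), with the following properties.*

*(a) $F$ and all its derivatives $F'(x)$, $x\in X$, are injective, and (8) holds with $\varphi(t)=70\,t^{2\kappa}$. Thus the quasisolutions converge at the rate $O(\delta^\kappa)$, both for $\rho=\rho^\dagger$ and under (4).*

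*(b) For the data $y^{\delta_j}$ and every $\alpha\ge0$, every minimizer $x$ of $T_\alpha$ satisfies $\|x-x^\dagger\|\ge\psi(\delta_j)$.*

*(c) If $p=2$, the same bound holds for every $x$ that satisfies (14) with $r=\frac12\|F(\cdot)-y^{\delta_j}\|^2$ and some $\lambda\ge0$. In particular it holds for all local minimizers of all $T_\alpha$.*

*Proof.* **Construction.** Let $X=\ell^2(\mathbb N;\mathbb R^4)$ and $Y=\ell^2(\mathbb N;\mathbb R^{10})$. Define
$$x^\dagger_j=t_je,\qquad F(x)_j=\frac{t_j^2}{j}\,Q_j\Big(\frac{x_j-x_j^\dagger}{t_j}\Big),\qquad y=0,$$
where $Q_j$ is the map $Q$ with parameters $\varepsilon_j,\beta_j,\sigma_j$. Given $t_j>0$ and the earlier parameters, put
$$\mu_j=j+\sum_{i<j}\frac i{\varepsilon_i},\qquad\varepsilon_j=\big(\mu_jt_j^{1-2\kappa}\big)^{1/\kappa},\qquad\sigma_j=\eta_j\varepsilon_j,\qquad\delta_j=\frac{N_j\sigma_jt_j^2}{j},$$
where
$$\begin{aligned}\beta_j&=2\varepsilon_j,&\eta_j&=\varepsilon_j^{1/2},&N_j&=16&&\text{if }p=2,\\\beta_j&=1,&\eta_j&=3(120\,p\,\mu_j\varepsilon_j)^{1/p},&N_j&=\tfrac2{1-\varepsilon_j}&&\text{if }p\ne2 .\end{aligned}$$
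The data $y^{\delta_j}$ equal $-\delta_jf$ in block $j$ and vanish in all other blocks.

With the earlier parameters fixed, $\varepsilon_j$ and $\eta_j$ tend to zero as $t_j\to0$. Moreover $\delta_j=O(t_j^{1/\gamma})$, because
$$2+\Big(1+\frac1p\Big)\frac{1-2\kappa}{\kappa}=\frac1\gamma .$$
Hence $\psi(\delta_j)=o(t_j)$. Starting from $t_0=\delta_0=1$, we can therefore choose each $t_j$ so small that
$$t_j\le\tfrac12t_{j-1},\quad t_j^2\le\delta_{j-1},\quad\varepsilon_j\le\tfrac1{16},\quad\eta_j\le\tfrac13,\quad\delta_j\le\tfrac1j,\quad\psi(\delta_j)\le\tfrac14t_j .\tag{18}$$

We have $F(x^\dagger+h)_j=j^{-1}\big(t_jA_jh_j+B_j(h_j,h_j)\big)$ with uniformly bounded linear maps $A_j$ and bilinear maps $B_j$. So $F$ is a continuous polynomial of degree two. On bounded sets it is the uniform limit of its truncations to finitely many blocks, and hence it is completely continuous. The last four components of $Q_j$ show that $F$ and $F'(x)$ are injective.

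**Proof of (a).** For $x\in X$ write $R=R(x)$, $h_i=x_i-x_i^\dagger$ and $D_i=|x_i^\dagger|^2-|x_i|^2$. Lemma 3.2, together with $|x_i^\dagger|^2=2t_i^2$ and $|h_i|^2\le2|x_i|^2+2|x_i^\dagger|^2$, gives
$$D_i\le\min\Big\{\frac{4iR}{\varepsilon_i},\,2t_i^2\Big\},\qquad|h_i|^2\le\min\Big\{\frac{2D_i^-+6iR}{\varepsilon_i},\ 2D_i^-+8t_i^2\Big\}.\tag{19}$$

Let $\|x\|\le\|x^\dagger\|$. If $R=0$, then $x=x^\dagger$. If $R\ge t_1^2$, then $\|x-x^\dagger\|^2\le16t_1^2\le16R^{2\kappa}$. Otherwise choose $j$ with $t_{j+1}^2\le R<t_j^2$, and put $w=\min\{R/\varepsilon_j,t_j^2\}\ge R$.

We have $\sum_{i>j}t_i^2\le2R$ and $\sum_iD_i\ge0$. The first part of (19) therefore yields
$$D_j^-\le\sum_{i\ne j}D_i^+\le4\mu_jR,\qquad\sum_iD_i^-\le\sum_iD_i^+\le4\mu_jR+4jw\le8\mu_jw .$$
Inserting these bounds into the second part, we get
$$\sum_{i<j}|h_i|^2\le22\mu_j^2w,\qquad|h_j|^2\le16\mu_jw,\qquad\sum_{i>j}|h_i|^2\le32\mu_jw .$$
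By the definition of $\varepsilon_j$,
$$\|x-x^\dagger\|^2\le70\mu_j^2w\le70\mu_j^2\,(R/\varepsilon_j)^{2\kappa}\,t_j^{2-4\kappa}=70R^{2\kappa}.$$
The rates follow from Lemma 2.1.

**Proof of (b) and (c) for $p=2$.** Fix all blocks except $x_j=x_j^\dagger+t_jh$. As a function of $h$, $T_\lambda$ equals $j^{-2}t_j^4\Phi(h)$ plus a constant, where $\Phi$ is the function in Lemma 3.3 with multiplier $\lambda j^2/t_j^2$. Hence (14) implies $|x_j-x_j^\dagger|>t_j/4\ge\psi(\delta_j)$.

**Proof of (b) for $p\ne2$.** Fix $j$, omit it from the parameters, and set $\omega_0=\varepsilon t^2/j$. Then $\delta=N\eta\omega_0\le\omega_0$. Suppose that a minimizer $x$ of $T_\alpha$ has $x_j=x_j^\dagger+th$ with $|h|\le\frac14$, and let $\omega=\|F(x)-y^\delta\|$. The ninth component of block $j$ gives
$$\omega\ge\frac{\sigma t^2}{j}\Big(N-\frac14\Big)\ge\frac\delta2\ge\eta\omega_0,\qquad\text{hence}\quad R\le\omega+\delta\le3\omega .\tag{20}$$

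Let $q=|Q_j(h)|\le jR/t^2$. Since $\beta=1$, we have $|u|\le q$. The identity $m_1=2\xi(1+\xi)+2u^2$ then gives $|\xi|\le q$. Thus $a\le q/2$, and $D_j\le3jR$ by (15). Using (18) and (19) for the other blocks, we obtain
$$D(x)\le4\mu R+4\delta\le20\mu\omega .$$

We compare $x$ with two competitors. First add $t(0,0,-N,0)$ to block $j$ of $x^\dagger$. The resulting point $x^{B}$ satisfies $F(x^B)=y^\delta$ and $\|x^B\|^2-\|x^\dagger\|^2=\varepsilon N^2t^2\le5j\omega_0$. Minimality of $x$ gives
$$\omega^p\le\alpha\big(D(x)+5j\omega_0\big)\le20\alpha\mu(\omega+2\omega_0).\tag{21}$$

Next replace block $j$ of $x$ by $x_j^\dagger+t(-1,0,0,0)$. This lowers $\|x\|^2$ by at least $\big((\sqrt2-\frac14)^2-1\big)t^2\ge t^2/3$. The new residual is at most $\omega+\omega_0+\delta\le\omega+2\omega_0$. Minimality gives
$$\tfrac13\alpha t^2\le(\omega+2\omega_0)^p-\omega^p\le2p\,\omega_0(\omega+2\omega_0)^{p-1},$$
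so $\alpha\le6p\varepsilon(\omega+2\omega_0)^{p-1}$. Inserting this into (21), we find
$$\frac{\omega}{\omega+2\omega_0}\le(120\,p\mu\varepsilon)^{1/p}=\frac\eta3 .$$
By (20), the left hand side is at least $\eta/(\eta+2)>\eta/3$. This contradiction shows that $|x_j-x_j^\dagger|>t_j/4\ge\psi(\delta_j)$. ∎

**Corollary 3.5.** *Take $p=2$ and $\psi(\delta)=\delta^{2\kappa/(3-2\kappa)}/\log(2+1/\delta)$ in Proposition 3.4, and consider the data $y^{\delta_j}$ for large $j$. The quasisolutions for $\rho=\rho^\dagger$ or under (4) have error $O(\delta_j^\kappa)$. At each of them $r''+\lambda I$ fails to be positive semidefinite, and (6) does not converge to any of them from any starting point. For every radius, every limit of (6) has error at least $\psi(\delta_j)$.*

*Proof.* Combine Lemma 3.1 with Proposition 3.4 (a) and (c), noting that $\delta^\kappa=o(\psi(\delta))$. ∎

The last bound persists if (6) is discretized by restriction to the first $n$ blocks. For $n\ge j$ the proof is unchanged, and for $n<j$ the error is at least $\sqrt2\,t_j$.

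*Remark 2.* Some variational source condition holds under very weak assumptions [2], but Corollary 2.5 cannot be derived from one. Let $\tilde\varphi$ be any index function. The proof of (a) does not use the values of $\sigma_j$. In the construction for $p\ne2$ we may therefore decrease them until $\tilde\varphi(R(x^B))=o(t_j^2)$. Since $\|x^B-x^\dagger\|^2\ge4t_j^2$ and $D^-(x^B)=o(t_j^2)$, the inequality
$$c\|x-x^\dagger\|^2\le\|x\|^2-\|x^\dagger\|^2+\tilde\varphi(R(x))$$
fails in every neighborhood of $x^\dagger$, for every $c>0$. Corollary 2.5 still applies to this operator, for every $p$.

## 4 Recovering the rate of $x_\rho^\delta$

The lower bounds hold along a sequence of noise levels. For $p>1$ this restriction is unavoidable, as we show next. Put
$$d(t)=\sup\{D(z):R(z)\le t\}\le\|x^\dagger\|^2 .$$
The points $z=(1-\theta)x^\dagger$ show that $d(t)\ge ct$ for small $t$ and some $c>0$.

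**Proposition 4.1.** *Let (8) hold, $1\le p'<p$ and $K\ge1$. If $\delta>0$ satisfies*
$$d(t)\le K(t/\delta)^{p'}d(\delta)\qquad\text{for all }t\ge\delta,\tag{22}$$
*then $\alpha=(3\delta)^p/d(\delta)$ gives $\|x_\alpha^\delta-x^\dagger\|^2\le C\varphi(\delta)$, where $C$ depends only on $p,p',K$. For $p'>1$ and $K=2$, condition (22) holds along a sequence $\delta\to0$.*

*Proof.* Let $x=x_\alpha^\delta$ and $\omega=\|F(x)-y^\delta\|$. Comparison with all $z$ satisfying $R(z)\le\delta$ gives
$$\omega^p-\alpha D(x)\le(2\delta)^p-\alpha d(\delta)<0 .$$
Hence $D(x)>0$ and $\omega^p\le\alpha d(\omega+\delta)\le K(3\delta)^p(1+\omega/\delta)^{p'}$. It follows that $\omega\le C\delta$, and (8) applies.

For the last claim let $M(t_0)=\sup_{t\ge t_0}d(t)/t^{p'}$, which is finite for $t_0>0$. Any $\delta\ge t_0$ with $d(\delta)/\delta^{p'}\ge M(t_0)/2$ satisfies (22). As $t_0\to0$ we have $M(t_0)\ge ct_0^{1-p'}\to\infty$, so $\delta^{p'}\le2\|x^\dagger\|^2/M(t_0)\to0$. ∎

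*Remark 3.* Suppose that the tangential cone condition $\|F(z)-y-F'(x^\dagger)(z-x^\dagger)\|\le cR(z)$ holds with $c<1$ on the ball in (8), and let $K=(1+c)/(1-c)$. For $z$ in this ball and $0\le\theta\le1$, the point $z_\theta=x^\dagger+\theta(z-x^\dagger)$ satisfies $R(z_\theta)\le K\theta R(z)$. Concavity of $D$ gives $D(z_\theta)\ge\theta D(z)$. Taking $\theta=\delta/(Kt)$ yields (22) with $p'=1$ for every $\delta$. For $p>1$ there is thus no loss for such operators, which include all bounded linear ones.

Finally, $\gamma(p,\kappa)\to\kappa$ as $p\to\infty$. Letting the exponent depend on the noise level removes the loss completely.

**Proposition 4.2.** *Let (8) hold and $0<\delta<1$. Let $p$ be an even integer with $p\ge\log_2(1/\delta)$, and let $\alpha=(2\delta)^p$. Then $\|x_\alpha^\delta-x^\dagger\|^2=O(\varphi(\delta))$ as $\delta\to0$. If $Y$ is a Hilbert space and $F$ is twice continuously differentiable, then for small $\delta$ the point $x_\alpha^\delta$ is a fixed point of (6) with $r=\frac12\|F(\cdot)-y^\delta\|^p$ and $\rho=\|x_\alpha^\delta\|^2$.*

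*Proof.* Comparison with $x^\dagger$ gives $D^-(x_\alpha^\delta)\le2^{-p}\le\delta$ and $\|F(x_\alpha^\delta)-y^\delta\|\le2\delta(1+\|x^\dagger\|^2)^{1/p}$. Apply Lemmas 2.2 and 3.1. ∎

*Remark 4.* Raising the cost function to a power is a known way of closing duality gaps, cf. Li [7]. It changes the fixed points of (6) and leaves the quasisolutions unchanged. Proposition 4.2 guarantees that an accurate fixed point then exists, which by Corollary 3.5 can fail for the least squares cost. It does not assert that (6) converges globally.
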